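\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rk}{\mathcal{R}_{\mathrm{key}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{State Masking over the MIMO Gaussian Broadcast Channel:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dikshtein, Somekh-Baruch and Shamai stated a formula for the rate--leakage region of the two-user Gaussian multiple-input multiple-output (MIMO) broadcast channel (BC) with additive Gaussian states known noncausally to the encoder. We give a short proof of a corrected statement, for positive definite noise and state covariances. The formula applies when receiver 1 has the smaller noise covariance. In general both encoding orders are needed, and we treat that case too. The converse holds for all codes. The direct part holds when the encoder may randomize and shares an independent key with each receiver. A scalar example shows that it is false without keys. We prove the underlying extremal inequality by computing a Gaussian covariance explicitly from one minimum mean-square error (MMSE) matrix. The entropy power inequality, optimality conditions and single-letter bounds are not used.
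\end{abstract}

\section{Introduction}

A transmitter sends private messages to two receivers over a MIMO Gaussian BC. Each output is corrupted by an additive state, which the transmitter knows in advance and would like to hide. The state may, for instance, be the signal that the same transmitter sends to other users. Power spent on cancelling it is lost to the messages, so the rates must be traded against the mutual information between the states and each output. Theorem~1 of Dikshtein, Somekh-Baruch and Shamai \cite{dss} gives a formula for this trade-off. Our subject is how simply that formula can be proved, and for which codes it is true.

Coding with noncausal state information goes back to Gel'fand and Pinsker \cite{gp}. Costa \cite{costa} found that additive Gaussian interference causes no loss of rate, and Steinberg and Shamai \cite{ss} carried his dirty paper scheme over to the BC with states. Merhav and Shamai \cite{ms} added the masking requirement and solved the single-user problem. Dikshtein and Shamai \cite{ds} stated inner and outer bounds for two users. The proof in \cite{dss} evaluates those bounds, and its main difficulty is a conditional extremal inequality.

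The same difficulty arises in the MIMO BC without states. Weingarten et al.\ \cite{wss} overcame it by building an enhanced channel from the Karush--Kuhn--Tucker (KKT) conditions and applying the entropy power inequality (EPI). Liu and Viswanath \cite{lv} isolated the extremal inequality, and \cite{dss} follows their proof. Park et al.\ \cite{psq} replaced the KKT conditions by matrix constructions that depend on the weight given to each rate. Geng and Nair \cite{gn} showed that a maximizer exists and identified it by doubling and rotation; recent work such as \cite{gln} relies on their argument. Xu and Chen \cite{xc} differentiated along a path that joins the input to a Gaussian KKT point.

Two earlier arguments are closest to ours. Ekrem and Ulukus \cite{eu} obtained a Gaussian covariance from the Fisher information matrix at the weaker receiver, using an inequality of Stam and Dembo \cite{stam,dct}. Their proof covers degraded channels, and they remark that it does not appear to extend further. Bustin et al.\ \cite{blps} solved the covariance-constrained MIMO wiretap problem in closed form, by keeping the generalized eigendirections in which the legitimate receiver is stronger. An MMSE converse for the scalar BC appears in \cite{gwsv}.

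We combine the ideas of \cite{eu} and \cite{blps}. The point is to select eigendirections using the \emph{MMSE matrix at receiver 2} in place of the input covariance. The extremal inequality then follows from a linear estimator, one scalar integral and the maximum entropy bound. This works for unordered noises and for all weights at once. It also works directly on blocks of length $n$, so no single-letter outer bound is needed. In the direct part we make the input exactly i.i.d.\ Gaussian, which reduces the leakage analysis to Fano's inequality.

We do not prove \cite[Theorem 1]{dss} literally, because its direct part is false for the codes defined there. Theorem~\ref{th:main} proves its converse in full, under the noise ordering assumed in \cite[Section VI]{dss}, and extends it to unordered noises. It also proves that the whole region is achievable by a randomized encoder if each user's codebook is hidden from the other user. Theorem~\ref{th:nokey} gives the counterexample for public codebooks. It also shows that, for ordered noises and a randomized encoder, the formula remains exact with public codebooks once the leakage constraint at receiver 1 is dropped.

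\section{Notations and Problem Formulation}

Logarithms are natural, $|A|$ is the determinant of $A$, $I_t$ is the $t\times t$ identity, and $\preceq$ is the positive semidefinite order. For symmetric $A$, the matrix $A_+$ is obtained by replacing the negative eigenvalues by zero. Thus $A_+\succeq0$, $A_+\succeq A$, and $A_+$ is continuous in $A$. Matrices act on a block $\X^n=(\X_1,\dots,\X_n)$ letter by letter. The MMSE matrix of a block given $\W$ is
\[
\Gamma(\X^n|\W)\triangleq\frac1n\sum_{i=1}^n
\E\big[(\X_i-\E[\X_i|\W])(\X_i-\E[\X_i|\W])^T\big].
\]

A \emph{keyed code} of length $n$ for a BC with state $\St^n$ and outputs $\Y_1^n,\Y_2^n$ has the following parts.
\begin{itemize}
\item For $k=1,2$, a uniform message $\M_k$ with $m_k$ values and a random key $\Omega_k$ of unrestricted size.
\item An encoder that computes $\X^n$ from $(\M_1,\M_2,\Omega_1,\Omega_2,\St^n)$ and private coins.
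\item For $k=1,2$, a decoder that estimates $\M_k$ from $(\Y_k^n,\Omega_k)$.
\end{itemize}
The messages, keys, coins, state and noises are mutually independent. The probability that some decoder errs is $P_e^{(n)}$. A code is \emph{keyless} if both keys are constant. The codes of \cite{dss} are the keyless codes without coins.

\begin{definition}
Let $K\succeq0$. A nonnegative quadruple $(R_1,R_2,E_1,E_2)$ is achievable if, for each $\epsilon>0$ and all large $n$, some code satisfies
\begin{equation}\label{eq:power}
\frac1n\sum_{i=1}^n\X_i\X_i^T\preceq K\quad\text{almost surely},
\end{equation}
and, for $k=1,2$,
\[
\Big|\frac1n\log m_k-R_k\Big|\le\epsilon,\qquad
P_e^{(n)}\le\epsilon,\qquad
\frac1nI(\St^n;\Y_k^n,\Omega_k)\le E_k+\epsilon .
\]
We write $\Rk$ and $\mathcal{R}_0$ for the sets achievable by keyed and by keyless codes.
\end{definition}

Both sets are closed, and the region defined in \cite{dss} is contained in $\mathcal{R}_0\subseteq\Rk$.

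\section{Preliminaries}

We use four standard facts. Let $\X^n$ have finite second moments. For $A\succeq0$, an \emph{observation of precision $A$} is $\Ob_A=A^{1/2}\X^n+\Z^n$, where $\Z^n$ is i.i.d.\ $\mathcal N(0,I_t)$. Each observation has its own noise, independent of $(\X^n,\W)$ and of all other noises.

\begin{itemize}
\item[(F1)] \emph{Optimality of the conditional mean.} $\Gamma(\X^n|\W)$ is at most the averaged error matrix of any estimator based on $\W$.

\item[(F2)] \emph{Maximum entropy.} Subadditivity, the Gaussian entropy bound and concavity of $\log|\cdot|$ give $h(\X^n|\W)\le\frac n2\log|2\pi e\,\Gamma(\X^n|\W)|$. Applying this to $\Ob_A$ yields
\[
I(\X^n;\Ob_A|\W)\le\frac n2\log|I_t+A\,\Gamma(\X^n|\W)| .
\]

\item[(F3)] \emph{Precisions add.} Given $\W$, the pair $(\Ob_A,\Ob_B)$ yields the same mutual information and MMSE matrix as $\Ob_{A+B}$. Indeed, their sufficient statistics $A^{1/2}\Ob_A+B^{1/2}\Ob_B$ and $(A+B)^{1/2}\Ob_{A+B}$ are both $(A+B)\X^n$ plus i.i.d.\ $\mathcal N(0,A+B)$ noise. In particular, mutual information is nondecreasing in the precision.

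\item[(F4)] \emph{The I-MMSE identity} \cite[Theorem 2]{gsv}, applied for each value of $\W$ and averaged:
\[
\frac1nI(\X^n;\Ob_{I_t}|\W)=\frac12\int_0^1\tr\Gamma(\X^n|\W,\Ob_{sI_t})\,ds .
\]
\end{itemize}

The direct part uses the following form of Costa's theorem, which is proved in Appendix~\ref{app:dpc}.

\begin{lemma}\label{lem:dpc}
Let $\X,\T,\Z$ be independent centered Gaussian vectors in $\mathbb R^t$, with $\Z$ nondegenerate. Let $C=I(\X;\X+\Z)$ and $\delta>0$. Consider the channel $\Y^n=\X^n+\T^n+\Z^n$, where $\T^n$ and $\Z^n$ are i.i.d.\ copies of $\T$ and $\Z$, and the encoder knows $\T^n$. There are single-user codes, with message $\M$ and key $\Omega$, whose rate tends to $\max\{C-\delta,0\}$, whose error probability tends to zero, and for which
\begin{itemize}
\item[(i)] $\X^n$ is i.i.d.\ with the law of $\X$ and is independent of $(\M,\W)$;
\item[(ii)] $I(\Omega;\W,\Y^n)\le n\delta+o(n)$.
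\end{itemize}
Here $\W$ is any variable that determines $\T^n$ and is independent of $(\M,\Omega,\Z^n,\text{coins})$.
\end{lemma}

\section{MIMO Gaussian Broadcast Channel}

At each channel use,
\[
\Y_k=\X+\St_k+\Z_k,\qquad k=1,2 .
\]
The vectors $\St_k\sim\mathcal N(0,K_{\St_k})$ and $\Z_k\sim\mathcal N(0,N_k)$ in $\mathbb R^t$ are mutually independent and i.i.d.\ in time. Their covariances are positive definite, so that the inverses and logarithms below exist. Let $\St=(\St_1^T,\St_2^T)^T$, with covariance $K_\St$.

A $t\times2t$ matrix $\Sigma=(\Sigma_1\ \Sigma_2)$ will stand for the cross-covariance of $\X$ and $\St$. We call it \emph{admissible} if
\[
P\triangleq K-\Sigma K_\St^{-1}\Sigma^T\succeq0 .
\]
Define
\[
c_k(Q)=\frac12\log\frac{|Q+N_k|}{|N_k|},\qquad
e_k(\Sigma)=\frac12\log\frac{|K+\Sigma_k+\Sigma_k^T+K_{\St_k}+N_k|}{|P+N_k|}.
\]
Let $\mathcal C_1(P)$ be the set of nonnegative pairs $(R_1,R_2)$ such that
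\begin{equation}\label{eq:rates}
R_1\le c_1(Q),\qquad R_2\le c_2(P)-c_2(Q)\qquad\text{for some }0\preceq Q\preceq P .
\end{equation}
Define $\mathcal C_2(P)$ in the same way with the users exchanged.

\begin{theorem}\label{th:main}
The keyed region $\Rk$ consists of the quadruples that satisfy, for some admissible $\Sigma$,
\[
(R_1,R_2)\in\conv\big(\mathcal C_1(P)\cup\mathcal C_2(P)\big),\qquad
E_1\ge e_1(\Sigma),\qquad E_2\ge e_2(\Sigma).
\]
If $N_1\preceq N_2$, the convex hull may be replaced by $\mathcal C_1(P)$.
\end{theorem}

For $N_1\preceq N_2$ this is the formula of \cite[Theorem 1]{dss}, which lists the least leakages $E_k=e_k(\Sigma)$. Our converse uses \eqref{eq:power} only in expectation, and it bounds $I(\St^n;\Y_k^n)$ itself. Hence the theorem also holds under an average covariance constraint, and with the key omitted from the leakage.

The second order cannot be dropped in general. For $t=1$, $K=N_1=2$ and $N_2=1$, the pair $(\frac12\log\frac43,\frac12\log2)$ lies in $\mathcal C_2(K)$. In \eqref{eq:rates}, the same $R_1$ forces $Q\ge\frac23$ and so $R_2\le\frac12\log\frac95$.

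The next theorem describes the role of the keys. It is proved in Appendix~\ref{app:nokey} and is not used for Theorem~\ref{th:main}.

\begin{theorem}\label{th:nokey}
\emph{(a)} Let $t=1$, $K=K_{\St_1}=K_{\St_2}=N_2=1$ and $0<N_1=\nu\le\frac16$. The choice $\Sigma=0$, $Q=0$ gives a point of $\Rk$ with $R_2=\frac12\log2$ and $E_1=\frac12\log\frac{2+\nu}{1+\nu}<\frac12\log2$. Yet every point of $\mathcal R_0$ with $R_2=\frac12\log2$ has
\[
E_1\ge\frac12\log\Big(\frac12+\frac1{4\nu}\Big)\ge\frac12\log2 .
\]
\emph{(b)} In any dimension, if $N_1\preceq N_2$, then $\mathcal R_0$ and $\Rk$ have the same projection on $(R_1,R_2,E_2)$.
\end{theorem}

Part (a) contradicts the direct part of \cite[Theorem 1]{dss}, by a margin that is unbounded as $\nu\to0$. The error is inherited from the inner bound of \cite{ds}. The leakage estimate \cite[eq.~(7)]{ds} treats the channel from the state and user 1's codeword to $\Y_1$ as memoryless. This fails once user 2's codebook is fixed: a strong receiver can exploit that codebook, so user 2's signal masks less than noise would.

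\section{Proof of Theorem~\ref{th:main}}

For admissible $\Sigma$, let $(\X^*,\St)$ be centered and jointly Gaussian, with $\E[\X^*\X^{*T}]=K$ and $\E[\X^*\St^T]=\Sigma$. Let $\Y_k^*=\X^*+\St_k+\Z_k$. The covariance of $\X^*$ given $\St$ is $P$, so
\begin{equation}\label{eq:gauss}
e_k(\Sigma)=h(\Y_k^*)-h(\Y_k^*|\St)=I(\St;\Y_k^*).
\end{equation}

\subsection{Proof of the converse part}

We need the following extremal inequality, which is proved in Section~\ref{sec:ext}.

\begin{lemma}\label{lem:ext}
Let $(\X^n,\V)$ be independent of the noises, with $\E\|\X^n\|^2<\infty$ and $\Gamma(\X^n|\V)\preceq P$. Put $J_k=\frac1nI(\X^n;\X^n+\Z_k^n|\V)$. For any $N_1,N_2\succ0$ there is a matrix $0\preceq Q\preceq P$ such that
\[
J_2\ge c_2(Q),\qquad J_1-J_2\le c_1(Q)-c_2(Q).
\]
\end{lemma}

Take a sequence of codes that achieves $(R_1,R_2,E_1,E_2)$. For each code put
\[
\Sigma=\frac1n\sum_{i=1}^n\E[\X_i\St_i^T],\qquad
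\bar K=\frac1n\sum_{i=1}^n\E[\X_i\X_i^T]\preceq K,
\]
where $i$ is the time index. Let $\W=(\St^n,\Omega_1,\Omega_2)$ and $\V=(\W,\M_2)$. The estimator $\Sigma K_\St^{-1}\St^n$ of $\X^n$ has averaged error matrix $\bar K-\Sigma K_\St^{-1}\Sigma^T$. By (F1),
\[
0\preceq\Gamma(\X^n|\V)\preceq\Gamma(\X^n|\W)\preceq P .
\]
In particular, $\Sigma$ is admissible.

\emph{Leakage.} Write $\E[\St|\Y_k^*]=L\Y_k^*$. The estimator $L\Y_k^n$ of $\St^n$ has averaged error matrix $\Gamma(\St|\Y_k^*)-L(K-\bar K)L^T$, because all averaged second moments except that of the input agree with the Gaussian ones. So (F1) and (F2) give $h(\St^n|\Y_k^n)\le nh(\St|\Y_k^*)$. By \eqref{eq:gauss},
\[
I(\St^n;\Y_k^n)\ge ne_k(\Sigma).
\]

\emph{Rates.} Fano's inequality, the chain rule and (F2) give
\begin{align}
R_1-o(1)&\le\tfrac1nI(\M_1;\Y_1^n|\V)\le J_1,\nonumber\\
R_2-o(1)&\le\tfrac1nI(\M_2;\Y_2^n|\W)
=\tfrac1nI(\X^n;\X^n+\Z_2^n|\W)-J_2\le c_2(P)-J_2 .\label{eq:fano}
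\end{align}
Take $Q$ from Lemma~\ref{lem:ext} and let $a=(c_1(Q),\,c_2(P)-c_2(Q))\in\mathcal C_1(P)$. Exchanging the users gives a second matrix and a point $b\in\mathcal C_2(P)$, with the same $P$. All these matrices are bounded, so we may pass to a subsequence along which they converge. In the limit, $E_k\ge e_k(\Sigma)$ and
\[
R_2\le a_2,\qquad R_1\le b_1,\qquad R_1+R_2\le\min\{a_1+a_2,\ b_1+b_2\}.
\]
If $R_1\le a_1$, then $(R_1,R_2)\in\mathcal C_1(P)$. Otherwise some point of the segment from $a$ to $b$ has first coordinate $R_1$. Its coordinates sum to at least $R_1+R_2$, so it dominates $(R_1,R_2)$. Thus $(R_1,R_2)$ lies in the convex hull.

If $N_1\preceq N_2$, replace the segment by the curve that $a$ traces in $\mathcal C_1(P)$ as $Q$ moves linearly to $P$. Its first coordinate ends at $c_1(P)\ge b_1\ge R_1$. The sum of its coordinates never decreases, since
\[
c_1(Q)-c_2(Q)=\text{const}-\tfrac12\log|I_t+(N_2-N_1)(Q+N_1)^{-1}|
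\]
is nondecreasing in $Q$. The same argument now gives $(R_1,R_2)\in\mathcal C_1(P)$.

\subsection{Proof of the direct part}\label{sec:direct}

Fix an admissible $\Sigma$, a matrix $0\preceq Q\preceq P$ and $\delta>0$. As in \cite{dss}, let $B=\Sigma K_\St^{-1}$ and send
\[
\X^n=\X_{(1)}^n+\X_{(2)}^n+B\St^n .
\]
The two signals come from Lemma~\ref{lem:dpc}, with independent keys and coins. User 2 is encoded first.
\begin{itemize}
\item User 2 has input covariance $P-Q$, interference $B\St^n+\St_2^n$ and noise $\X_{(1)}^n+\Z_2^n$. Let $\W_2=\St^n$.
\item User 1 has input covariance $Q$, interference $\X_{(2)}^n+B\St^n+\St_1^n$ and noise $\Z_1^n$. Let $\W_1$ consist of $\St^n$, $\M_2$, $\Omega_2$ and the coins used for user 2.
\end{itemize}
Property (i) concerns only the encoder. For user 2 it shows that the interference of user 1 is i.i.d.\ Gaussian. For user 1 it then shows that the noise of user 2 is i.i.d.\ Gaussian and independent of $\W_1$. So the lemma applies to both users, and their rates come within $\delta$ of $c_1(Q)$ and $c_2(P)-c_2(Q)$.

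Moreover, $(\X^n,\St^n)$ is exactly i.i.d.\ with the law of $(\X^*,\St)$. By the chain rule, \eqref{eq:gauss} and (ii),
\begin{equation}\label{eq:leak}
I(\St^n;\Y_k^n,\Omega_k)\le I(\St^n;\Y_k^n)+I(\Omega_k;\W_k,\Y_k^n)
\le n\big(e_k(\Sigma)+\delta\big)+o(n).
\end{equation}
This code meets \eqref{eq:power} in expectation. A routine truncation, given in Appendix~\ref{app:dpc}, makes it hold almost surely.

Lower rates are obtained by drawing part of each message from the coins. Exchanging the users gives $\mathcal C_2(P)$ with the same leakages. Time sharing with independent keys gives the convex hull. \hfill$\square$

\section{An Extremal Inequality}\label{sec:ext}

We now prove Lemma~\ref{lem:ext}. Multiplying all vectors by $N_2^{-1/2}$, we may assume that $N_2=I_t$. The two receivers then have precisions $I_t+G$ and $I_t$, where $G=N_1^{-1}-I_t$ may be indefinite. Let
\[
D_s=\Gamma(\X^n|\V,\Ob_{sI_t}),\qquad D=D_1 .
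\]
We bound both $J_2$ and $J_1-J_2$ in terms of $D$, and then read off $Q$.

\subsection{Step I: a lower bound on $J_2$}

Let $0\le s<1$ and $r=1-s$. By (F3), $D$ is the MMSE matrix given $\V$, $\Ob_{sI_t}$ and a further observation $\Ob_{rI_t}$. Put $\hat\X^n=\E[\X^n|\V,\Ob_{sI_t}]$. The linear update
\[
\hat\X^n+\sqrt r\,D_s(I_t+rD_s)^{-1}\big(\Ob_{rI_t}-\sqrt r\,\hat\X^n\big)
\]
has averaged error matrix $(D_s+rD_s^2)(I_t+rD_s)^{-2}=D_s(I_t+rD_s)^{-1}$. By (F1) this is at least $D$, which means that $I_t-rD\succeq(I_t+rD_s)^{-1}\succ0$. Inverting,
\[
D_s\succeq\frac1r\big((I_t-rD)^{-1}-I_t\big)=D(I_t-rD)^{-1}.
\]
At $s=0$, where $D_0\preceq P$, we obtain
\begin{equation}\label{eq:feas}
D\prec I_t,\qquad (I_t-D)^{-1}-I_t\preceq P .
\end{equation}
Integrating with (F4), we obtain
\begin{equation}\label{eq:lower}
J_2\ge\frac12\int_0^1\tr\big[D(I_t-rD)^{-1}\big]\,dr=-\frac12\log|I_t-D| .
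\end{equation}
This is the Stam--Dembo inequality \cite{stam,dct} in MMSE form.

\subsection{Step II: an upper bound on $J_1-J_2$}

Suppose that $\Delta\succeq0$ and $\Delta\succeq G$. As in the wiretap converses \cite{blps,kw}, we strengthen receiver 1:
\[
J_1-J_2\overset{(a)}{\le}\frac1nI(\X^n;\Ob_{I_t},\Ob_\Delta|\V)-J_2
=\frac1nI(\X^n;\Ob_\Delta|\V,\Ob_{I_t})
\overset{(b)}{\le}\frac12\log|I_t+\Delta D| .
\]
Here (a) is (F3) and (b) is (F2). For $\epsilon>0$ let $A=(D+\epsilon I_t)^{1/2}$, and choose $\Delta=A^{-1}(AGA)_+A^{-1}$. This matrix meets both conditions, and
\[
|I_t+\Delta D|\le|I_t+\Delta A^2|=|I_t+(AGA)_+| .
\]
Letting $\epsilon\downarrow0$ gives
\begin{equation}\label{eq:upper}
J_1-J_2\le\frac12\log\big|I_t+(D^{1/2}GD^{1/2})_+\big| .
\end{equation}

\subsection{Step III: the Gaussian covariance}

Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $D^{1/2}GD^{1/2}$ with positive eigenvalues. Set
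\[
D'=D^{1/2}\Pi D^{1/2},\qquad Q=(I_t-D')^{-1}-I_t .
\]
Since $0\preceq D'\preceq D$, \eqref{eq:feas} gives $0\preceq Q\preceq P$, and \eqref{eq:lower} gives
\[
c_2(Q)=-\tfrac12\log|I_t-D'|\le J_2 .
\]
Finally, $Q(I_t+Q)^{-1}=D'$, so
\[
c_1(Q)-c_2(Q)=\frac12\log\frac{|I_t+Q+GQ|}{|I_t+Q|}
=\frac12\log|I_t+GD'|
=\frac12\log\big|I_t+D^{1/2}GD^{1/2}\Pi\big| .
\]
This is the right side of \eqref{eq:upper}, and the lemma is proved. \hfill$\square$

\medskip
Combining the two inequalities of the lemma gives $J_1-\mu J_2\le c_1(Q)-\mu c_2(Q)$ for every $\mu\ge1$, with one and the same $Q$. For $n=1$ this contains the inequality of \cite{lv} for $\mu\ge1$ and its conditional version in \cite{dss}.

\section{Conclusions}

One MMSE matrix determines a Gaussian covariance that proves the two-user converse, whether or not the noises are ordered. A dirty paper code with an exactly Gaussian input attains the resulting region, provided that the encoder may randomize and each receiver has its own key. Without keys, the stronger receiver may be forced to learn more about the state than the formula of \cite{dss} allows. We have not determined the full keyless region.

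\appendices

\section{Details of the Direct Part}\label{app:dpc}

\subsection{Proof of Lemma~\ref{lem:dpc}}

The scheme is Costa's \cite{costa}, with the codeword chosen by rejection sampling as in channel simulation \cite{hjmr}. Gel'fand--Pinsker encoders with an exact output law also appear in \cite{la}.

If $C\le\delta$, use one message and no key, and draw $\X^n$ from the coins. Otherwise take any message sets whose rate tends to $C-\delta$.

Write $\E[\X|\X+\Z]=A(\X+\Z)$, and let $\U=\X+A\T$ and $\Y=\X+\T+\Z$. Then $\U-A\Y=\X-A(\X+\Z)$ is independent of $(\X+\Z,\T)$, and hence of $\Y$. The subspace that supports $\X$ contains the range of $A$. Taking densities on that subspace,
\[
I(\U;\Y)-I(\U;\T)=h(\U|\T)-h(\U|\Y)=h(\X)-h(\X|\X+\Z)=C .
\]
Let $\imath_T=\log(dP_{\U^n|\T^n}/dP_{\U^n})$ and $\imath_Y=\log(dP_{\U^n|\Y^n}/dP_{\U^n})$ be the information densities of the i.i.d.\ law. Put
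\[
\alpha=I(\U;\T)+\delta/4,\qquad\beta=I(\U;\Y)-\delta/4 .
\]
The key is an array of independent words with law $P_{\U^n}$. It has one row for each message and $\ell=\lceil e^{n(\alpha+\delta/4)}\rceil$ columns.

\emph{Encoding.} Given $\M=m$ and $\T^n=\tau$, call a word $u$ \emph{good} if $\imath_T(u;\tau)\le n\alpha$. Mark each good word $u$ of row $m$ independently with probability $e^{\imath_T(u;\tau)-n\alpha}$. Independently, draw $\U^n$ from $P_{\U^n|\T^n=\tau}$. If it is good and some word is marked, replace it by the first marked word. Send $\X^n=\U^n-A\tau$.

A marked word has the law $P_{\U^n|\T^n=\tau}$ conditioned on being good, and so does the word it replaces. Hence the final $\U^n$ has law $P_{\U^n|\T^n=\tau}$ for every value of $(\M,\W)$. This proves (i).

Let $p(\tau)$ be the probability that the drawn word is good. The replacement occurs with probability
\[
p(\tau)\Big(1-\big(1-p(\tau)e^{-n\alpha}\big)^\ell\Big).
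\]
By the law of large numbers, $p(\T^n)\to1$ in probability. So $\U^n$ belongs to row $\M$ with probability tending to one.

\emph{Decoding.} The decoder looks for a unique row that contains a word $u$ with $\imath_Y(u;\Y^n)>n\beta$. Since $(\U^n,\Y^n)$ is i.i.d., $\U^n$ passes this test with probability tending to one. A word in another row is independent of $\Y^n$, so it passes with probability at most $e^{-n\beta}$. There are at most $e^{n(\beta-\delta/4)+o(n)}$ such words, and the error probability tends to zero.

\emph{The key.} The key is independent of $\W$, so
\[
I(\Omega;\W,\Y^n)=I(\Omega,\M;\Y^n|\W)-I(\M;\Y^n|\W,\Omega).
\]
The first term is at most $I(\X^n;\X^n+\Z^n|\W)$, which equals $nC$ by (i). The second is at least $n(C-\delta)-o(n)$ by Fano's inequality. This proves (ii). \hfill$\square$

\subsection{The almost sure covariance constraint}

Run the scheme of Section~\ref{sec:direct} with $(\gamma^2K,\gamma\Sigma,\gamma^2Q)$ in place of $(K,\Sigma,Q)$, where $0<\gamma<1$. The rate and leakage formulas are continuous as $\gamma\uparrow1$. Let $\F$ be the indicator that \eqref{eq:power} fails. The inputs are i.i.d.\ $\mathcal N(0,\gamma^2K)$, so the law of large numbers on the range of $K$ gives $q\triangleq\mathbb P(\F=1)\to0$.

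When $\F=1$, send zero instead. This adds at most $q$ to the error probability. Let $\tilde\Y_k^n$ be the new output, and let $\Omega$ be either key or the pair of keys. Conditioning on $\F$ changes a mutual information by at most $\log2$, so
\begin{align*}
I(\St^n;\tilde\Y_k^n,\Omega)
&\le\log2+I(\St^n;\Y_k^n,\Omega|\F)+q\,I(\St^n;\St_k^n+\Z_k^n|\Omega,\F=1)\\
&\le2\log2+I(\St^n;\Y_k^n,\Omega)+\tfrac12\E\big[\F\,\|N_k^{-1/2}\St_k^n\|^2\big].
\end{align*}
The second line uses (F2) and $\log|I_t+A|\le\tr A$. By the Cauchy--Schwarz inequality, the last term is $O(n\sqrt q)=o(n)$. Thus the leakage rates increase by at most $o(1)$.

\section{Proof of Theorem~\ref{th:nokey}}\label{app:nokey}

\subsection{The counterexample}

The idea is that, at this value of $R_2$, the input is nearly determined by $(\M_2,\St_2^n)$. Given that pair, only the noise $\Z_1^n$ is left to mask $\St_1^n$.

Take keyless codes that achieve a point with $R_2=\frac12\log2$. Define $J_1,J_2$ as in Lemma~\ref{lem:ext}, now with $\V=(\M_2,\St_2^n)$ and $P=1$. The argument of \eqref{eq:fano}, with $\W=\St_2^n$, gives $R_2-o(1)\le\frac12\log2-J_2$. Hence $J_2\to0$. In Lemma~\ref{lem:ext} this forces $Q\to0$, and therefore $J_1\to0$.

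Let $\bar\Y^n=\X^n+\bar\Z^n$, where $\bar\Z^n$ is an independent copy of $\Z_1^n$. Then $\Y_1^n-\bar\Y^n=\St_1^n+\Z_1^n-\bar\Z^n$, and $(\St_1^n,\Z_1^n,\bar\Z^n)$ is independent of $\V$. Hence
\begin{align*}
\frac n2\log\Big(1+\frac1{2\nu}\Big)
&=I(\St_1^n;\Y_1^n-\bar\Y^n|\V)\\
&\le I(\St_1^n;\Y_1^n|\V)+I(\St_1^n,\Y_1^n;\bar\Y^n|\V)\\
&\overset{(a)}{\le}I(\St^n,\M_2;\Y_1^n)+nJ_1\\
&\le I(\St^n;\Y_1^n)+\log m_2+nJ_1 ,
\end{align*}
where (a) uses the Markov chain $(\St_1^n,\Y_1^n)\to(\X^n,\V)\to\bar\Y^n$. Dividing by $n$ and taking limits gives $\frac12\log(1+\frac1{2\nu})\le E_1+\frac12\log2$. This proves part (a).

\subsection{Masking from the weaker receiver only}

Let $N_1\preceq N_2$. By Theorem~\ref{th:main}, it suffices to remove the keys from the code of Section~\ref{sec:direct}. Since $\Z_2$ is distributed as $\Z_1$ plus independent noise, data processing and (ii) give
\[
I(\Omega_1;\W_1,\Y_2^n)=I(\Omega_1;\W_1,\X_{(1)}^n+\Z_2^n)
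\le I(\Omega_1;\W_1,\X_{(1)}^n+\Z_1^n)\le n\delta+o(n).
\]
The variable $\W_1$ contains $(\St^n,\Omega_2)$. Adding this bound to \eqref{eq:leak}, we obtain
\[
I(\St^n;\Y_2^n|\Omega_1,\Omega_2)=I(\St^n;\Y_2^n,\Omega_1,\Omega_2)
\le n\big(e_2(\Sigma)+2\delta\big)+o(n).
\]
The truncation of Appendix~\ref{app:dpc} preserves this bound.

By Markov's inequality, the key values for which the leakage to receiver 2 is at most $n(e_2(\Sigma)+3\delta)$ have probability bounded away from zero. Those for which the error probability exceeds $\delta$ have vanishing probability. Fixing a value in the first set and outside the second gives a keyless code with the required rates and leakage to receiver 2. Its leakage rate to receiver 1 is bounded, since (F2) gives
\[
I(\St^n;\Y_1^n)\le I(\X^n+\St_1^n;\Y_1^n)\le n\,c_1(2K+2K_{\St_1}).
\]
This proves part (b). \hfill$\square$

\end{document}
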